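\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Real}{\mathbb{R}}

\begin{document}

\title{Moment-Based Invariants for Prob-Solvable Loops:\\
A Short Proof by Induction over Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{ }
\authorrunning{ }
\institute{ }
\maketitle

\begin{abstract}
Prob-solvable loops are probabilistic programs in which each variable is
updated linearly in itself and polynomially in the preceding variables. Their
random inputs have finite moments of all orders and are drawn afresh in every
iteration. Bartocci, Kov\'acs and Stankovi\v{c} showed that all moments of such
loops satisfy linear recurrences with constant coefficients. They gave an
algorithm that finds these recurrences from the moments of the inputs, and
bounded the number of monomials it processes. Their proof uses transfinite
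induction over monomials. We derive the same results from one short induction
over the program variables, which lists in advance every monomial that the
algorithm can meet. The list also makes the bound explicit, and shows that it is
tight up to a factor depending only on the number of variables.
\end{abstract}

\section{Introduction}\label{sec:intro}

Probabilistic programs (PPs) describe randomised algorithms and stochastic models
by adding random draws to ordinary code. The value of a variable in a PP has a
distribution, about which the expected value alone says little. Variances and
other higher-order moments say more, but loops make them hard to compute. Take
for instance the program
\begin{equation}\label{eq:example}
\begin{array}{l}
x:=0;\quad y:=0;\\
\texttt{while(true)}\ \{\ x:=x+1\ [1/2]\ x-1;\quad y:=y+x^2\ [1/2]\ 0\ \},
\end{array}
\end{equation}
where $u\,[p]\,v$ evaluates to $u$ with probability $p$ and to $v$ otherwise. The
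recurrence for $E[y^2]$ involves $E[x^2y]$ and $E[x^4]$, which need recurrences of
their own. Since degrees go up, it is not evident that this process stops.

Bartocci, Kov\'acs and Stankovi\v{c}~\cite{BKS19} proved that it stops for all
\emph{Prob-solvable loops}, so that the moments of these loops are C-finite and
have closed forms, called \emph{moment-based invariants}. For the $k$th moments of
$m$ variables with updates of degrees $d_1,\dots,d_m\geq1$, they bound the number
of monomials processed by $\mathcal{O}(B)$, where
\begin{equation}\label{eq:B}
B=k^m\, d_2\, d_3^{2}\cdots d_m^{m-1}.
\end{equation}
Their proof ranks monomials by ordinals, shows by inspecting an expanded product
that each new monomial has smaller rank, and concludes by transfinite induction.
The count needs a further estimate of the exponents that arise during a run.

In this paper we build the finite system directly, from the bottom up. Fix the
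random choices of one iteration. If some monomials are transformed linearly among
themselves, then so are their $d$-fold products. Once these products include the
monomials in the polynomial part of the next update, the next variable can be
added to them. After $m$ rounds the loop has become linear, on a list of monomials
that does not depend on the random choices. It remains to take expected values.
No ranking function or well-foundedness argument is needed, and we never examine
the exponents in an expanded update.

Linearising a deterministic loop in stages is an idea of de Oliveira, Bensalem and
Prevosto~\cite{OBP16}. Our observation is that one explicit list linearises all
outcomes of a Prob-solvable loop body at once, and is short enough to
give~\eqref{eq:B}. Section~\ref{sec:related} compares this with the other proofs we
know.

\paragraph{\bf Contributions.}
For the loops defined in Section~\ref{sec:model}:
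(1) we give a short proof that all moments are C-finite, with real characteristic
roots (Theorem~\ref{thm:cfinite});
(2) we deduce that the algorithm of~\cite{BKS19} is sound and processes at most
$B+m$ monomials (Theorems~\ref{thm:sound} and~\ref{thm:term});
(3) we show that some loops need at least $B/m!$ monomials
(Proposition~\ref{prop:worst}).
Theorems~1--3 cover the theorems with the same numbers in~\cite{BKS19}, and use no
result from that paper.

\section{Preliminaries}\label{sec:prelim}

We write $\Nat=\{0,1,2,\dots\}$ and count $1$ as a monomial.

\subsection{C-Finite Recurrences}

\begin{definition}[C-finite sequence]
A sequence $f:\Nat\to\Real$ is \emph{C-finite} if there is a monic real polynomial
$\chi(\lambda)=\sum_{j=0}^r\gamma_j\lambda^j$ such that
$\sum_{j=0}^r\gamma_jf(n+j)=0$ for all $n\in\Nat$. This recurrence has \emph{order}
$r$ and \emph{characteristic polynomial} $\chi$.
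\end{definition}

We allow $\gamma_0=0$, as is necessary for loops that overwrite an initial value.
We use the standard description of the solutions~\cite[Ch.~4]{KP11}. Let
$\chi(\lambda)=\lambda^{e}\prod_{j}(\lambda-\theta_j)^{e_j}$ with distinct nonzero
complex $\theta_j$. Then $f$ satisfies the recurrence if and only if
\begin{equation}\label{eq:closedform}
f(n)=\sum_j q_j(n)\,\theta_j^{\,n}\qquad\text{for all } n\geq e,
\end{equation}
with polynomials $q_j$ of degree less than $e_j$. The $q_j$ are found from
$f(e),\dots,f(r-1)$ by solving linear equations. The \emph{closed form} of $f$
is~\eqref{eq:closedform} together with the first $e$ values of $f$. It follows that
sums and products of C-finite sequences are C-finite.

Suppose that a vector sequence satisfies $u(n+1)=Cu(n)$ for a real square matrix
$C$, and let $\chi(\lambda)=\det(\lambda I-C)$. The Cayley--Hamilton theorem gives
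\begin{equation}\label{eq:CH}
\sum_j\gamma_j\,u(n+j)=\chi(C)\,u(n)=0,
\end{equation}
so every component of $u$ is C-finite.

\subsection{Expected Values and Moments}

A \emph{moment of order $k$} of random variables $X_1,\dots,X_m$ is the expected
value of a monomial of degree $k$ in them. We use two elementary facts. If each
$X_i$ has finite moments of all orders, then every polynomial in the $X_i$ is
integrable, by H\"older's inequality. If $X$ and $Y$ are independent and
integrable, then $E[XY]=E[X]E[Y]$.

\section{Programming Model: Prob-Solvable Programs}\label{sec:model}

\paragraph{\bf Prob-Solvable Loops.}
A \emph{Prob-solvable loop}~\cite{BKS19} initialises real variables $x_1,\dots,x_m$
and then repeats forever the assignments
\begin{equation}\label{eq:loop}
x_i:=a_ix_i+P_i(x_1,\dots,x_{i-1})\ \ [p_i]\ \ b_ix_i+Q_i(x_1,\dots,x_{i-1}),
\end{equation}
in the order $i=1,\dots,m$. Here $P_i,Q_i$ are polynomials and $p_i\in[0,1]$. The
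case $p_i=1$ is an assignment without choice. We put
$d_i=\max\{\deg P_i,\deg Q_i,1\}$, so that $d_1=1$.

The initial values, the scalars $a_i,b_i$ and the coefficients of $P_i,Q_i$ may be
random, with finite moments of all orders. Each execution of an assignment draws
its coefficients and tosses its coin afresh, according to fixed distributions. The
draw and the toss are independent of each other and of everything before them.

For the algorithm, the moments of the inputs are assumed to be known, and constants
are computed and compared exactly. Distributions and probabilities may contain
symbolic parameters. Our statements then hold for each value of the
parameters.\footnote{The recurrences are uniform in the parameters. The shape
of~\eqref{eq:closedform} depends on which roots vanish or coincide, as it already
does for $x:=ax+1$.}

\paragraph{\bf One Iteration.}
Let $\xi$ be the vector of all coins (with values $0$ or $1$) and all coefficients
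of one iteration. For a fixed value of $\xi$, assignment~\eqref{eq:loop} reads
$x_i:=A_ix_i+R_i$, where $(A_i,R_i)$ is $(a_i,P_i)$ or $(b_i,Q_i)$. For a polynomial
$f$, let $f'$ be its value after the iteration, as a polynomial in the values
before it. That is, $f'=f(x_1',\dots,x_m')$, where recursively
$x_i'=A_ix_i+R_i(x_1',\dots,x_{i-1}')$. The map $f\mapsto f'$ is linear, and
\begin{equation}\label{eq:rules}
1'=1,\qquad (fg)'=f'g',\qquad x_i'=A_ix_i+R_i'.
\end{equation}

\paragraph{\bf Moment-Based Recurrences.}
Let $M(n)$ be the value of a monomial $M$ after $n$ iterations. As in~\cite{BKS19},
the sequence $E[M(n)]$ is called an \emph{E-variable}. Write
$M'=\sum_Nc_N(\xi)\,N$, a finite sum over distinct monomials $N$ whose coefficients
are polynomials in $\xi$. If $\xi_n$ is the copy of $\xi$ drawn in iteration $n+1$,
then $M(n+1)=\sum_Nc_N(\xi_n)N(n)$. Each $N(n)$ is a polynomial in the initial
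values and $\xi_0,\dots,\xi_{n-1}$, so it is integrable and independent of $\xi_n$.
Hence
\begin{equation}\label{eq:rec}
E[M(n+1)]=\sum_N E[c_N(\xi)]\cdot E[N(n)]\qquad(n\in\Nat).
\end{equation}

This is the \emph{moment-based recurrence} computed in~\cite{BKS19}. Indeed, $M'$
results from $M$ by substituting the assignments in the order $i=m,\dots,1$.
Different assignments draw independently, so we may average after each
substitution. This replaces each power $x_i^{\alpha}$ by
$p_i(a_ix_i+P_i)^{\alpha}+(1-p_i)(b_ix_i+Q_i)^{\alpha}$, expanded and with its
coefficients averaged, which is the rewriting step of~\cite{BKS19}.

\section{Moment-Based Invariants of Prob-Solvable Loops}\label{sec:main}

\paragraph{\bf Closed Lists.}
Fix a Prob-solvable loop and an integer $k\geq1$.

\begin{definition}[Closed list]
A list of monomials $(M_1,\dots,M_r)$, possibly with repetitions, is \emph{closed}
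if, for every value of $\xi$ and every $j$, the polynomial $M_j'$ is a linear
combination of $M_1,\dots,M_j$.
\end{definition}

The \emph{product} of $(M_1,\dots,M_r)$ and $(N_1,\dots,N_s)$ is the list
\[
(M_1N_1,\dots,M_1N_s,\ \dots,\ M_rN_1,\dots,M_rN_s),
\]
and $Y^d$ is the product of $d$ copies of a list $Y$. Define
\begin{equation}\label{eq:lists}
Y_0=(1),\qquad Y_i=\big(Y_{i-1}^{\,d_i},\ x_i\big)\quad\text{for } i=1,\dots,m,
\end{equation}
so that $Y_i$ is $Y_{i-1}^{d_i}$ with $x_i$ appended. Let $Z=(M_1,\dots,M_r)$ be
$Y_m^k$ with only the first occurrence of each monomial kept. The one auxiliary
fact we need is that \emph{$Z$ is closed and contains all monomials of degree at
most $k$}. This is Lemma~\ref{lem:closed}, proved from~\eqref{eq:rules} at the end of
the section.

\begin{theorem}\label{thm:cfinite}
For every Prob-solvable loop and every $k\geq1$, the vector of E-variables
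$u(n)=(E[M_1(n)],\dots,E[M_r(n)])^{\top}$ satisfies $u(n+1)=Cu(n)$ with a constant
real lower triangular matrix $C$. In particular, every moment of order at most $k$
of the program variables satisfies a C-finite recurrence of order $r$ with real
characteristic roots.
\end{theorem}

\begin{proof}
Since $Z$ is closed, only $M_1,\dots,M_j$ occur on the right of~\eqref{eq:rec} for
$M=M_j$. This gives row $j$ of $C$. Now apply~\eqref{eq:CH}. The roots of $\chi$ are
the diagonal entries of $C$, and every moment of order at most $k$ is a component
of $u$. \qed
\end{proof}

Variances, covariances and the other central moments are polynomials in the
E-variables, so they are C-finite too.

\paragraph{\bf Generating the Invariants.}
Algorithm~\ref{alg} restates the procedure of~\cite{BKS19}. There the recurrences
for $x_1,\dots,x_m$ are set up beforehand, whereas we send them through the
worklist, which can only add steps. As in~\cite{BKS19}, a \emph{step} is the
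processing of one monomial, that is, one pass through the while loop.

\begin{algorithm}[t]
\caption{Moment-based invariants, after~\cite{BKS19}}\label{alg}
\textbf{Input:} a Prob-solvable loop over $x_1,\dots,x_m$ and an integer $k\geq1$\\
\textbf{Output:} closed forms of $E[x_1(n)^k],\dots,E[x_m(n)^k]$
\begin{algorithmic}[1]
\State $S:=\{x_1,\dots,x_m\}\cup\{x_1^k,\dots,x_m^k\}$;\quad $D:=\emptyset$
\While{$S\neq\emptyset$}
  \State move some monomial $M$ from $S$ to $D$
  \State record the recurrence~\eqref{eq:rec} of $M$
  \State add to $S$ every $N\notin D$ with a nonzero coefficient in this recurrence
\EndWhile
\State solve the recorded recurrences, with initial values $E[M(0)]$ for $M\in D$
\State \Return the closed forms of $E[x_i(n)^k]$ for $i=1,\dots,m$
\end{algorithmic}
\end{algorithm}

The algorithm starts with monomials from $Z$, and $Z$ is closed. Therefore
\begin{equation}\label{eq:inside}
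S\cup D\subseteq Z\qquad\text{throughout the run.}
\end{equation}

\begin{theorem}[Soundness]\label{thm:sound}
For every Prob-solvable loop and every $k\geq1$, the closed forms returned by
Algorithm~\ref{alg} equal $E[x_1(n)^k],\dots,E[x_m(n)^k]$ for all $n\in\Nat$.
\end{theorem}

\begin{proof}
When $S$ is empty, $D$ contains each $x_i^k$ and each monomial occurring in a
recorded recurrence. With $D$ listed as in $Z$, the recorded recurrences thus form
a square lower triangular system $v(n+1)=C_Dv(n)$, which is solved
by~\eqref{eq:CH} and~\eqref{eq:closedform}. The solution is determined by $v(0)$,
and by~\eqref{eq:rec} the true moments are a solution with these initial values.
\qed
\end{proof}

\begin{example}
For program~\eqref{eq:example} we have $Y_1=(1,x)$ and $Y_2=(1,x,x,x^2,y)$. With
$k=1$ we get $Z=(1,x,x^2,y)$ and
\[
C=\begin{pmatrix}1&0&0&0\\0&1&0&0\\1&0&1&0\\ \frac12&0&\frac12&\frac12\end{pmatrix}.
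\]
Hence $E[x(n)]=0$, $E[x(n)^2]=n$ and $E[y(n)]=n-1+2^{-n}$. With $k=2$ the list is
$Z=(1,x,x^2,y,x^3,xy,x^4,x^2y,y^2)$. \qed
\end{example}

\begin{theorem}[Termination]\label{thm:term}
For every Prob-solvable loop with $m$ variables and every $k\geq1$,
Algorithm~\ref{alg} terminates after at most $r$ steps, and
\[
r\ \leq\ B+m\ =\ k^m\,d_2\,d_3^2\cdots d_m^{m-1}+m.
\]
\end{theorem}

\begin{proof}
Each step puts a new monomial into $D$, so by~\eqref{eq:inside} there are at most
$r$ steps. To bound $r$, fix $i$ and consider the following property of a list:
\emph{every entry other than $x_i^K$ has degree less than $K$ in $x_i$}. It holds
for $Y_i$ with $K=1$. It passes from $Y$ to $Y^d$ with $dK$ in place of $K$, and
appending another variable preserves it. So it holds for $Z$ with
$K_i=k\,d_{i+1}\cdots d_m$. Apart from $x_1^{K_1},\dots,x_m^{K_m}$, the list $Z$
therefore has at most $K_1\cdots K_m=B$ entries. \qed
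\end{proof}

This is the bound $\mathcal{O}(B)$ of~\cite{BKS19}. For $k\geq2$ we have
$B+m\leq2B$. For $k=1$ the implied constant has to depend on $m$, because $B$ can be
$1$ while the worklist starts with $m$ monomials.

It remains to verify the lemma.

\begin{lemma}\label{lem:closed}
The list $Z$ is closed and contains all monomials of degree at most $k$.
\end{lemma}

\begin{proof}
A product of closed lists is closed: $(M_jN_l)'=M_j'N_l'$ is a linear combination
of the $M_gN_h$ with $g\leq j$ and $h\leq l$, and none of these comes after
$M_jN_l$.

We show by induction that $Y_i$ is closed and contains $1,x_1,\dots,x_i$. This is
clear for $Y_0$. If it holds for $Y_{i-1}$, then $Y_{i-1}^{d_i}$ is closed and
contains all monomials of degree at most $d_i$ in $x_1,\dots,x_{i-1}$. Its span
therefore contains $R_i$, and hence $R_i'$. As $x_i'=A_ix_i+R_i'$, the claim holds
for $Y_i$.

Thus $Y_m^k$ has both stated properties, and deleting later copies of an entry
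affects neither. \qed
\end{proof}

\section{Worst-Case Loops and Extensions}\label{sec:further}

\paragraph{\bf Worst-Case Loops.}
The list $Z$ depends only on $k$ and the degrees $d_i$. Given these data, none of
its entries can be spared.

\begin{proposition}\label{prop:worst}
Let $k,d_2,\dots,d_m\geq1$. On the loop with body
\[
x_1:=x_1+1;\quad x_2:=x_2+x_1^{d_2};\quad\dots;\quad x_m:=x_m+x_{m-1}^{d_m},
\]
Algorithm~\ref{alg} takes exactly $r$ steps, and $r\geq B/m!$.
\end{proposition}

\begin{proof}
Here $x_1'=x_1+1$ and $x_i'=x_i+(x_{i-1}')^{d_i}$ for $i\geq2$. No terms cancel, so
by induction the monomials of $x_i'$ are exactly the entries of $Y_i$. The
recurrence of $x_m^k$ thus involves all of $Z$, and the algorithm takes $r$ steps.

Put $w_j=d_1\cdots d_j$, $w_0=1$ and $Y^0=(1)$. We claim that, for all $e\in\Nat$,
the list $Y_j^e$ contains each $x_1^{\alpha_1}\cdots x_j^{\alpha_j}$ with
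$\sum_i\alpha_iw_i\leq ew_j$. This is trivial for $j=0$. For $j>0$ we have
$\alpha_j\leq e$ and $\sum_{i<j}\alpha_iw_i\leq(e-\alpha_j)d_jw_{j-1}$. By
induction, the monomial is $x_j^{\alpha_j}$ times a product of $e-\alpha_j$ entries
of $Y_{j-1}^{d_j}$, which proves the claim.

Taking $j=m$ and $e=k$, we see that every integer point of the simplex
$\{t\in\Real_{\geq0}^m:\sum_it_i/K_i\leq1\}$ is the exponent vector of an entry of
$Z$. The unit cubes $\alpha+[0,1)^m$ at these points cover the simplex, whose volume
is $B/m!$. \qed
\end{proof}

Two variants of the model are discussed in~\cite{BKS19}. Our proof applies to both
without transforming the program.

\paragraph{\bf Mutually Dependent Updates.}
Suppose that both branches of every assignment are affine, but may involve all of
$x_1,\dots,x_m$. Then each $x_i'$ is affine, so $f\mapsto f'$ preserves the span of
the monomials of degree at most $k$. Take these monomials for $Z$. Each is some
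$x_i^k$ or has all exponents less than $k$, so there are at most $k^m+m$ of them.
Theorems~\ref{thm:cfinite}--\ref{thm:term} follow as before, except that the matrices
need not be triangular and the roots may be complex.

\paragraph{\bf Multi-Path Loops.}
Suppose that a freshly drawn Boolean selects one of two bodies of the
form~\eqref{eq:loop}. Include it in $\xi$, and let $d_i$ be the larger of its values
for the two bodies. The derivations of~\eqref{eq:rules} and~\eqref{eq:rec} do not use
independence among the components of $\xi$. Hence
Theorems~\ref{thm:cfinite}--\ref{thm:term} hold unchanged.

\section{Related Work}\label{sec:related}

Reasoning about PPs through expected values is developed in~\cite{MM05},
and~\eqref{eq:rec} is an instance of the pre-expectation used there. Prob-solvable
loops, E-variables, Algorithm~\ref{alg} and the bound $\mathcal{O}(B)$ are due
to~\cite{BKS19}.

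The later treatments we know keep the descent over monomials. The extension
in~\cite{BKS20} appeals to~\cite{BKS19} for soundness and termination. The work
of~\cite{MBKK21} proves that dependencies between monomials respect a lexicographic
order. It argues by structural induction over products of monomials, which is close
to the first step of Lemma~\ref{lem:closed}. To get a finite system from such a
statement one still needs well-foundedness, and to get its size one needs a further
argument, since a monomial can have infinitely many lexicographic predecessors. The
work of~\cite{MSBK22} also obtains finiteness by ordering monomials. It handles a
larger class of loops, including branching on finite-valued program variables,
which we do not consider.

Ordinal ranks can be replaced by integer ones. For deterministic triangular loops,
the dependency degree of~\cite{HFG19} bounds the degrees needed for linearisation.
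For block-triangular stochastic differential equations, \cite{FAZX26} classifies
the terms of the generator, bounds their effect on exponents, and chooses a
weighted degree that cannot increase. In our proof finiteness holds by
construction. Weights of this kind appear only in the lower bound of
Proposition~\ref{prop:worst}.

The closest argument to ours is that of~\cite{OBP16}, which linearises a
deterministic solvable map by induction over blocks of variables. It builds on the
fact, used in~\cite{MS04}, that an affine map acts linearly on polynomials of bounded
degree. Lemma~\ref{lem:closed} is a version of that induction with one explicit list
for all values of $\xi$. The size estimates of~\cite{OBP16,HFG19,FAZX26} count all
monomials up to some total degree. Here that would give $\binom{m+K_1}{m}$, which is
too large for~\eqref{eq:B}: for $m=2$ and $k=1$ it is quadratic in $d_2$, while
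$B=d_2$.

Our product of lists is the Kronecker product. Kronecker powers and expected
coefficient matrices are used in~\cite{PTECD19} to propagate moments of general
stochastic polynomial systems. The linear system there is infinite and is
truncated. Taking the powers one variable at a time, as in~\eqref{eq:lists}, keeps it
finite and exact for Prob-solvable loops.

\section{Conclusion}\label{sec:conclusion}

The recursion $Y_i=(Y_{i-1}^{d_i},x_i)$ turns a Prob-solvable loop into a linear loop
with random triangular matrices. Taking expected values shows that its moments are
C-finite and that the algorithm of Bartocci, Kov\'acs and Stankovi\v{c} is sound.
Counting the distinct entries of $Y_m^k$ shows that, in the worst case, the
algorithm processes between $B/m!$ and $B+m$ monomials.

\end{document}
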